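\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\opt}{{\mathsf{opt}}}
\newcommand{\val}{{\mathsf{val}}}
\newcommand{\lmc}{{\mathsf{LMC}}}
\newcommand{\ber}{{\mathsf{Ber}}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{The Price of Unknown Groups in Constrained Omniprediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
An omnipredictor for constrained optimization (Hu, Livni-Navon, Reingold and Yang, ICML 2023) is trained before the loss and the constraints are chosen, but its learner must know the groups to which the constraints will refer. We ask what can be guaranteed when the learner knows nothing about the groups. For constraints that do not involve the outcome, such as statistical parity, quotas and budgets, we determine the optimal approximation factor for every loss on a finite action set and every convex Lipschitz loss on an interval. It is $3/2$ for classification error, and under convex constraints it is $4/3$ for the squared loss and $2$ for the log loss. One multicalibrated predictor attains all of these factors, for all partitions of the population at once. The post-processing uses only unlabeled data and minimizes a convex surrogate determined by the loss. Treating the predictions as true, as is usual in omniprediction, is suboptimal. Our lower bounds hold for every learner and every sample size, even if the post-processor knows the true distribution, unless the number of predicted values is exponential in the size of the hypothesis class.
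\end{abstract}

\tableofcontents

\section{Introduction}

A risk score often outlives the rules under which it was built. A health system may train a score today and be told years later to distribute a treatment evenly across districts that had not yet been drawn. A lender may buy a score and then be required to equalize approval rates across an attribute that the vendor never examined. In both cases the decision maker has the score and can see the group of each individual. The score, however, was learned without reference to these groups.

Omnipredictors \citep{GKRSW} are designed for this separation between training and use: a single predictor is post-processed for whichever loss is chosen later. Hu, Livni-Navon, Reingold and Yang \citep{HLRY} showed that constraints can be chosen later too. One decision still has to be made before training, namely which groups the constraints may mention. In this paper we determine the cost of postponing that decision as well.

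\paragraph{Omniprediction with Known Groups.}
Let $\cD$ be a distribution over individuals $x\in X$ and outcomes $y\in\{0,1\}$, let $\cC$ be a class of hypotheses that map individuals to actions, and let $g:X\to[t]$ be a partition into groups. A task asks for actions of small expected loss subject to constraints on how the groups are treated. Let $\opt$ be the least loss of a hypothesis in $\cC$ that meets the constraints. The predictors $p:X\to[0,1]$ of \citep{HLRY} are multiaccurate or multicalibrated \citep{HKRR} within each group. Given a task, one acts as if $y\sim\ber(p(x))$ and optimizes over rules of the form $\tau(g(x),p(x))$. The result approximately meets the constraints and has loss at most $\opt+\varepsilon$. Since $p$ takes only $O(1/\varepsilon)$ values, this step is a small convex program that uses no labels and never refers to $\cC$.

\paragraph{Unknown Groups are Natural but Challenging.}
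It is impossible to calibrate on all partitions, since a partition may separate the individuals by their outcomes. Inside an unforeseen group, $p$ can be arbitrarily biased, and a hypothesis can know much that $p$ does not. The constraints then force us to treat such groups differently from one another. Indeed, \citep[Appendix H.1]{HLRY} exhibits a multicalibrated predictor for which every feasible post-processing has loss $\frac98\opt$. That example leaves open whether the damage is bounded, and whether a better predictor would avoid it. We ask:
\begin{center}
\emph{How close to $\opt$ can post-processing get when the groups are arbitrary\\ and are revealed only after training?}
\end{center}

\subsection{Our Contributions}

We consider a nonnegative loss $\ell(a,y)$ and \emph{outcome-oblivious} constraints, which depend on the group and the action only. Examples are statistical parity, quotas, and budgets with group-dependent costs. There is no restriction on the number or the complexity of the groups.

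\paragraph{The Optimal Factor for Every Loss.}
We associate with each loss a number $\rho(\ell)$, its \emph{pooling ratio} (Definition~\ref{def:rho}). If $p$ is multicalibrated on the level sets of the hypotheses, a condition that mentions no groups, then for every partition and every task it can be post-processed into a feasible rule of loss at most
\[
\rho(\ell)\cdot\opt+\varepsilon
\]
(Theorem~\ref{thm:upper}). Conversely, no learner can guarantee a smaller factor unless its predictor takes $2^{\Omega(|\cC|)}$ values (Theorem~\ref{thm:lower}). Up to the constant in the exponent, this is enough values to list the action of every hypothesis. The upper bound uses only unlabeled data, whereas the lower bound holds against a post-processor that knows $\cD$. We give a dual formula for $\rho(\ell)$ for all finite-action losses (Theorem~\ref{thm:formula}), and we evaluate the standard cases (Theorem~\ref{thm:values}):
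\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Loss & Oblivious constraints & Optimal factor\\
\hline
classification error & arbitrary & $3/2$\\
error with costs $\theta$ and $1-\theta$ & arbitrary & $1+1/\big(4\sqrt{\theta(1-\theta)}\big)$\\
squared or absolute loss & arbitrary & $3/2$\\
squared loss & convex & $4/3$\\
log loss & convex & $2$\\
\hline
\end{tabular}
\end{center}

\paragraph{Post-Processing with a Surrogate Loss.}
Solving the task as if the predictions were true can lose a factor of $2$ in classification error, even when $p$ is perfectly multicalibrated (Appendix~\ref{app:plugin}). Our post-processing keeps the constraints and replaces the objective by a convex surrogate that does not depend on the groups, the constraints or $\cC$. For classification there is a simple optimal rule: \emph{project $2p-\frac12$ onto the feasible set in $L^2$, and use the result as the probability of acceptance}. For the squared loss one projects $p$ itself. These two rules need only calibration and multiaccuracy, and they also work if $p$ is a least-squares fit over the convex hull of $\cC$ (Theorem~\ref{thm:projection}).

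\paragraph{Consequences for Group Fairness.}
Statistical parity on three groups is already as hard as any family of oblivious constraints. There are instances where a fair hypothesis errs with probability $1/3$, while every fair post-processing is essentially a coin flip. For equalized odds, and for losses that depend on the unknown group, no finite factor is possible (Theorem~\ref{thm:fair}). So neither of our two restrictions on tasks can be dropped, and two fairness notions that are handled alike for known groups behave very differently for unknown ones.

\subsection{Related Work}

The closest work is \citep{HLRY}. We take from it the model, the class of post-processings, and the step of averaging a hypothesis over the cells of $(g,p)$. Globus-Harris et al.\ \citep{GGJKMR} handle classification error under constraints on intersecting groups. They fix the collection of groups before training, and require multicalibration on its members, on their products with hypotheses, and on thresholds of the membership vector. Both papers obtain factor $1$ from advance knowledge of the groups. Recent work on omniprediction gives near-optimal rates \citep{OKK,NR} and clarifies which forms of calibration are necessary \citep{CGKRST}, for additive guarantees without constraints. We know of no earlier approximation guarantee against a hypothesis class when the groups are arbitrary.

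Fair post-processing goes back to Hardt, Price and Srebro \citep{HPS}. General methods such as \citep{XZ,CHT} bound the excess loss by the distance from $p$ to the true conditional probability, which cannot be made small without assumptions on $\cD$. Proxy methods \citep{DGKKRS} deal with an attribute that is missing from the training data, but the attribute must be specified and a proxy learned for it. Woodworth et al.\ \citep{WGOS} show that correcting a loss minimizer for equalized odds can reduce its accuracy to chance. Our example for equalized odds uses their mechanism, a predictor that is uninformative inside a group, and makes it apply to every learner.

Kiyani, Hassani, Pappas and Roth \citep{KHPR} derive minimax decision rules for partially calibrated forecasts. In their unconstrained setting, it is optimal to trust a calibrated forecast. We find that constraints on unknown groups change this conclusion.

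Technically, we combine a first-order optimality condition with a pointwise inequality. This pattern is borrowed from bounds on the price of anarchy \citep{CSS,RS}, although here we get to design the objective. For linear subspaces, our $4/3$ upper bound corresponds to the folklore inequality $\|I-PQ\|\le 2/\sqrt3$ for orthogonal projections $P$ and $Q$.

\section{Problem Setup}
\label{sec:setup}

Expectations are over $(x,y)\sim\cD$ unless another distribution is specified. All functions and algorithms are assumed to be measurable.

\subsection{Actions and Losses}

Hypotheses $c\in\cC$ take values in a finite set $B$. Post-processed rules take values in a compact convex set $A\supseteq B$. We treat two settings, which correspond to the two kinds of post-processing in \citep{HLRY}.
\begin{itemize}
\item[(R)] \emph{Randomized actions.} The set $B$ is arbitrary, $A=\Delta_B$ is the set of distributions on $B$, and $b\in B$ is identified with its point mass. A loss is any function $\ell:B\times\{0,1\}\to[0,1]$. Functions on $B$ are extended to $A$ by taking expectations.
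\item[(C)] \emph{Real actions.} The set $A\subseteq[0,1]$ is a closed interval, and $B$ is a finite subset such as a fine grid. A loss is a function $\ell:A\times\{0,1\}\to[0,1]$ that is convex and $1$-Lipschitz in the action.
\end{itemize}
Our factors do not change when a loss is multiplied by a positive constant, so the normalizations only affect additive errors. \emph{Classification} is setting (R) with $B=\{0,1\}$, where we identify $A$ with $[0,1]$ and the error is $|a-y|$. In both settings we can write
\begin{equation}
\label{eq:index}
\ell(a,y)=k(a)+L(s(a),y),
\end{equation}
where $k,s:A\to\bR$ are affine, $I:=s(A)$ is an interval of length at most $2$, and $L(\cdot,y)$ is convex and $1$-Lipschitz on $I$. In (R) we take $k(a)=\ell(a,0)$, $s(a)=\ell(a,1)-\ell(a,0)$ and $L(r,y)=ry$. In (C) we take $k=0$, $s(a)=a$ and $L=\ell$. We write $\ell_\cD(c):=\E\ell(c(x),y)$.

\subsection{Omnipredictors for Unknown Groups}

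A \emph{task} $T$ on $t$ groups consists of an objective $f_0$ and finitely many constraints $(f_j)_{j\in J}$. Each is a function $[t]\times A\times\{0,1\}\to\bR$ that is continuous and convex in the action. In (R) this includes every function of the pure action, as its extension to $A$ is affine. Given $g:X\to[t]$, a rule $c:X\to A$ is \emph{$\varepsilon$-feasible} if
\[
\E f_j(g(x),c(x),y)\le\varepsilon\qquad\text{for every }j\in J,
\]
and \emph{feasible} if it is $0$-feasible. We let $\opt(T,g)$ be the infimum of $\E f_0(g(x),c(x),y)$ over the feasible $c\in\cC$. We call $T$ an \emph{oblivious task with loss $\ell$} if $f_0(i,a,y)=\ell(a,y)$ and no constraint depends on $y$. Constraints on overlapping groups are included, by letting $g(x)$ list the groups that contain $x$.

As in \citep{HLRY}, $\cC_p(g)$ denotes the class of rules $x\mapsto\tau(g(x),p(x))$, where $\tau$ takes values in $A$. By convexity, further randomization of these rules would not help. Predictors have finite range unless we say otherwise.

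\begin{definition}
\label{def:omni}
A predictor $p:X\to[0,1]$ is an $(\ell,\cC,\rho,\varepsilon)$-omnipredictor for unknown groups if the following holds for every $t$, every $g:X\to[t]$, and every oblivious task $T$ with loss $\ell$ and $\opt(T,g)<\infty$. There is an $\varepsilon$-feasible $c'\in\cC_p(g)$ such that
\[
\ell_\cD(c')\le\rho\cdot\opt(T,g)+\varepsilon.
\]
\end{definition}

The definition asks only that $c'$ exist, which makes our lower bounds stronger. Our upper bounds also find $c'$. The restriction to $\cC_p(g)$ is what separates post-processing from retraining. Without it, one could optimize over $\cC$ again for each task, using labels simulated from $p$.

\subsection{Multicalibration without Groups}

\begin{definition}
We write $p\in\lmc(\cC,\varepsilon)$, and call $p$ level-set multicalibrated, if for every $c\in\cC$,
\[
\sum_{v\in\mathsf{range}(p)}\ \sum_{b\in B}\big|\E[(y-v)\one(p(x)=v,\ c(x)=b)]\big|\le\varepsilon .
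\]
\end{definition}

This condition follows from ordinary multicalibration with error $\varepsilon/|B|$ for the indicators $\one(c(x)=b)$, so standard algorithms achieve it \citep{HKRR,GKRSW}. Rounding $p$ to multiples of $\varepsilon$ adds at most $\varepsilon$ to the error, so $O(1/\varepsilon)$ values suffice.

\section{Our Approach}
\label{sec:approach}

Suppose we were told the best feasible hypothesis $c$. We could then use the rule $\E[c(x)\mid g(x),p(x)]$, which is feasible by Jensen's inequality. On a level set of a multicalibrated predictor, the action $c(x)$ is nearly independent of $y$, but the group may depend on the two in any way. The following quantity is the worst-case cost of this averaging.

\begin{definition}
\label{def:rho}
The pooling ratio $\rho(\ell)\in[1,\infty]$ is the least $\rho\ge1$ such that
\begin{equation}
\label{eq:rho}
\E\,\ell\big(\E[b\mid i],y\big)\le\rho\,\E\,\ell(b,y)
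\end{equation}
for every finitely supported random triple $(i,b,y)\in\mathbb N\times B\times\{0,1\}$ in which $b$ and $y$ are independent. It is $\infty$ if there is no such $\rho$. We suppress its dependence on $B$ and on the setting.
\end{definition}

The difficulty is that the post-processor does not know $c$. Nor can it compare the true losses of two feasible rules, because it does not know the outcome rate in any group. It must choose one rule that is good for all the possibilities. Our key lemma shows that a fixed convex objective makes this choice with no further loss.

\begin{lemma}
\label{lm:key}
Let $\rho(\ell)\le\rho<\infty$. For every $v\in[0,1]$ there are a continuous convex function $\Psi_v:A\to\bR$ and a function $h_v:B\to[-(1+\rho),1+\rho]$ such that for all $a\in A$, $b\in B$, $y\in\{0,1\}$ and $\eta\in[0,1]$,
\begin{equation}
\label{eq:key}
\Psi_v\big((1-\eta)a+\eta b\big)-\Psi_v(a)\le\eta\Big(\rho\,\ell(b,y)-\ell(a,y)+h_v(b)(y-v)\Big)+2\eta^2 .
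\end{equation}
\end{lemma}

The left-hand side does not involve $y$. The correction term $h_v(b)(y-v)$ does not involve our action $a$, which is the only quantity that depends on the group. Multicalibration without groups therefore controls it. Thus, if a rule loses noticeably more than $\rho$ times as much as some hypothesis, a small step towards that hypothesis lowers the surrogate. We prove the lemma in Appendix~\ref{app:key}. Duality gives $h_v$, and the one-dimensional form \eqref{eq:index} lets us build a monotone slope whose integral gives $\Psi_v$.

\section{Omnipredictors from Multicalibration}
\label{sec:upper}

Proofs for this section are in Appendix~\ref{app:upper}. We begin with the general result.

\begin{theorem}
\label{thm:upper}
Let $p\in\lmc(\cC,\varepsilon)$, let $\ell$ be any loss with $\rho:=\rho(\ell)<\infty$, and let $\Psi_v$ be as in Lemma~\ref{lm:key}. Let $g$ be any partition and $T$ any oblivious task with loss $\ell$ and $\opt(T,g)<\infty$. Then the convex program
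\begin{equation}
\label{eq:program}
\text{minimize}\quad\E\,\Psi_{p(x)}(c'(x))\quad\text{over feasible }c'\in\cC_p(g)
\end{equation}
has a solution. For $\xi\in[0,1]$, every feasible $c'\in\cC_p(g)$ within $\xi$ of its minimum satisfies
\[
\ell_\cD(c')\le\rho\cdot\opt(T,g)+(1+\rho)\varepsilon+3\sqrt\xi .
\]
In particular, $p$ is an $(\ell,\cC,\rho,(1+\rho)\varepsilon)$-omnipredictor for unknown groups.
\end{theorem}

Program \eqref{eq:program} depends on $\cD$ only through the law of $(g(x),p(x))$. Appendix~\ref{app:samples} shows that an unlabeled sample suffices. The number of groups affects the size of that sample, but it plays no role in training.

For randomized actions, the pooling ratio has an explicit dual description.

\begin{theorem}
\label{thm:formula}
In setting (R), let $s(b)=\ell(b,1)-\ell(b,0)$ and $\lambda\ge0$. Then $\rho(\ell)\le1+\lambda$ if and only if for every $v\in[0,1]$ there are $\alpha,\beta:B\to[0,\infty)$ such that for all $b,b'\in B$,
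\begin{align}
(1-v)\alpha(b)+v\beta(b)&\le\lambda\big((1-v)\ell(b,0)+v\,\ell(b,1)\big),\label{eq:budget}\\
\big(\sqrt{\alpha(b)}+\sqrt{\beta(b')}\big)^2&\ge s(b)-s(b').\label{eq:sqrt}
\end{align}
\end{theorem}

\begin{theorem}
\label{thm:values}
The pooling ratio takes the following values.
\begin{enumerate}
\item In (R) with $B=\{0,1\}$, let $\ell(1,0)=\theta\in(0,1)$, $\ell(0,1)=1-\theta$ and $\ell(y,y)=0$. Then $\rho(\ell)=1+1/\big(4\sqrt{\theta(1-\theta)}\big)$. In particular, it is $3/2$ for classification error.
\item In (R) with $\{0,1\}\subseteq B\subseteq[0,1]$, it is $3/2$ for both $(b-y)^2$ and $|b-y|$.
\item In (C) with $\{0,\frac12,1\}\subseteq B$, it is $4/3$ for the squared loss.
\item In (C) with $A\subseteq(0,1)$, it is at most $2$ for the log loss $-y\ln a-(1-y)\ln(1-a)$. Its supremum over $A$ and $B$ equals $2$.
\end{enumerate}
\end{theorem}

For the two most common losses, a Euclidean projection attains the optimal factor under a much weaker assumption on $p$.

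\begin{theorem}
\label{thm:projection}
Let $A=[0,1]$, let $\cC$ be any class of functions $X\to[0,1]$, and let $p:X\to[0,1]$, possibly of infinite range, satisfy
\begin{equation}
\label{eq:weak}
\E[(y-p(x))(c(x)-p(x))]\le\varepsilon\qquad\text{for every }c\in\cC .
\end{equation}
Fix any partition $g$ and any convex oblivious constraints. Let $\Pi$ be the $L^2$ projection onto the set of feasible rules in $\cC_p(g)$. Then every feasible $c\in\cC$ satisfies
\begin{align}
\E\big(y-\Pi(p)(x)\big)^2&\le\tfrac43\,\E(y-c(x))^2+\tfrac43\varepsilon,\label{eq:sq}\\
\E\big|y-\Pi(2p-\tfrac12)(x)\big|&\le\tfrac32\,\E|y-c(x)|+2\varepsilon.\label{eq:abs}
\end{align}
\end{theorem}

Condition \eqref{eq:weak} holds if $p$ is calibrated and $\cC$-multiaccurate with error $\varepsilon/2$ each, the combination studied in \citep{GHKRW}. With $\varepsilon=0$, it is the first-order condition satisfied by the least-squares fit over the closed convex hull of $\cC$. For linear constraints, the optimality conditions show that $\Pi$ adds a constant in each group and clips to $[0,1]$. Both rules are then rank-preserving in the sense of \citep{HLRY}. The factor $3/2$ also holds with any number of classes (Remark~\ref{rem:multi}).

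\section{Lower Bounds and Group Fairness}
\label{sec:lower}

We now show that no other way of training or post-processing gives a better factor. An \emph{$(n,N)$-learner} is a randomized algorithm that maps $n$ independent examples from $\cD$ to a predictor with at most $N$ values. It has unlimited running time and may know $\cC$, the task and the marginal distribution of $x$. It is not given $g$. Its output need not be calibrated.

\begin{definition}
\label{def:gap}
A task $T$ has a $(\beta,\beta')$-gap if there are constants $\varepsilon,\kappa>0$ with the following property. For all $n\ge1$ and $N\ge2$ there are a set $X$ and a class $\cC$ with $|\cC|\le\kappa\ln N$ such that, for every $(n,N)$-learner, some $\cD$ and $g$ satisfy:
\begin{enumerate}
\item $\opt(T,g)\le\beta$;
\item with probability at least $0.99$ over the learned predictor $p$, every $\varepsilon$-feasible rule in $\cC_p(g)$ has objective value greater than $\beta'+\varepsilon$.
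\end{enumerate}
\end{definition}

Note that $g$ is fixed before the sample is drawn, and that $|\cC|$ does not grow with $n$. By a \emph{quota} we mean a constraint that prescribes the mean action in a group.

\begin{theorem}
\label{thm:lower}
For every loss $\ell$ and every $1\le\rho'<\rho(\ell)$, there is an oblivious task with loss $\ell$, whose constraints are quotas, that has a $(\beta,\rho'\beta)$-gap for some $\beta\ge0$. Hence, for small enough $\varepsilon>0$, learning an $(\ell,\cC,\rho',\varepsilon)$-omnipredictor for unknown groups requires $2^{\Omega(|\cC|)}$ values in the worst case, whatever the sample size.
\end{theorem}

With $|B|^{|\cC|}$ values, $p(x)$ can encode $(c(x))_{c\in\cC}$, and then $\cC\subseteq\cC_p(g)$. So the best factor stays at $\rho(\ell)$ from $O(1/\varepsilon)$ values all the way to $2^{o(|\cC|)}$ values, and it is $1$ at $2^{O(|\cC|)}$ values.

\begin{theorem}
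\label{thm:fair}
For classification and every $\beta'<1/2$:
\begin{enumerate}
\item Minimizing error subject to statistical parity on three groups of equal mass has a $(1/3,\beta')$-gap.
\item For every $e\in(0,1/2)$, minimizing error subject to equalized odds on two groups, of masses $1-e$ and $e$, has an $(e,\beta')$-gap.
\item Minimizing the error conditioned on one of two groups of equal mass, with no constraints, has a $(0,\beta')$-gap.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. Our factors are worst-case over constraints, and narrower families may allow smaller ones. For example, we do not determine the optimal factor for statistical parity on two groups.

\appendix

\section{Proof of Lemma~\ref{lm:key}}
\label{app:key}

We use two helper lemmas. For a function $M:B\times\{0,1\}\to\bR$ and a distribution $\mu$ of $(b,y)\in B\times\{0,1\}$ with mean action $\bar b_\mu:=\E_\mu b$, consider the inequality
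\begin{equation}
\label{eq:major}
\E_\mu\,\ell(\bar b_\mu,y)\le\E_\mu M(b,y).
\end{equation}
One should think of $\mu$ as the distribution inside one group, where $b$ and $y$ need not be independent.

\begin{lemma}
\label{lm:dual}
Let $\rho(\ell)\le\rho<\infty$ and $v\in[0,1]$. There is $h:B\to[-(1+\rho),1+\rho]$ such that $M(b,y):=\rho\,\ell(b,y)+h(b)(y-v)$ satisfies \eqref{eq:major} for every $\mu$.
\end{lemma}

\begin{proof}
We first show that every finitely supported triple $(i,b,y)$, with no independence assumption, satisfies
\begin{equation}
\label{eq:robust}
\E\ell(\E[b\mid i],y)-\rho\,\E\ell(b,y)\le(1+\rho)\sum_{a\in B}\big|\E[(y-v)\one(b=a)]\big|.
\end{equation}
Let $e_a=\E[y\mid b=a]$. We obtain $y'$ from $y$ using fresh randomness. On the event $b=a$, if $e_a>v$ we change a $1$ to a $0$ with probability $(e_a-v)/e_a$, and if $e_a<v$ we change a $0$ to a $1$ with probability $(v-e_a)/(1-e_a)$. Then $y'\sim\ber(v)$ given $b$, so \eqref{eq:rho} applies to $(i,b,y')$. The probability that $y'\ne y$ is the sum in \eqref{eq:robust}. Since $\ell\in[0,1]$, replacing $y'$ by $y$ changes each of the two expected losses by at most that probability. This proves \eqref{eq:robust}.

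Define a vector $z(\mu)\in\bR\times\bR^B$ by
\[
z_*(\mu)=\E_\mu[\ell(\bar b_\mu,y)-\rho\,\ell(b,y)],\qquad z_a(\mu)=\E_\mu[(y-v)\one(b=a)]\quad(a\in B).
\]
The map $z$ is continuous on a simplex, so the convex hull $Z$ of its image is compact. A point $\sum_i\gamma_i z(\mu_i)$ of $Z$ corresponds to the triple in which $i$ has probability $\gamma_i$ and $(b,y)\sim\mu_i$ given $i$. With $H=[-(1+\rho),1+\rho]^B$, inequality \eqref{eq:robust} therefore says that
\[
\max_{z\in Z}\ \min_{h\in H}\ \Big(z_*-\sum_{a\in B}h(a)z_a\Big)\le0 .
\]
The expression is affine in each of $z$ and $h$, and both sets are compact and convex. By the minimax theorem, a single $h\in H$ makes it nonpositive on all of $Z$. At $z=z(\mu)$ this is \eqref{eq:major}.
\end{proof}

\begin{lemma}
\label{lm:slope}
Suppose that $M$ satisfies \eqref{eq:major} for every $\mu$ supported on at most two points. Put $m(b,y):=M(b,y)-k(b)$. There is a nondecreasing $q:I\to[-1,1]$ such that
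\begin{equation}
\label{eq:slope}
L(r,y)+q(r)\,(s(b)-r)\le m(b,y)\qquad\text{for all }r\in I,\ b\in B,\ y\in\{0,1\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $k$ and $s$ are affine, \eqref{eq:major} reads
\begin{equation}
\label{eq:major2}
\E_\mu L\big(\E_\mu s(b),y\big)\le\E_\mu m(b,y).
\end{equation}
Point masses give $m(b,y)\ge L(s(b),y)$. Let $q(r)$ be the largest among $-1$ and the numbers
\[
\frac{L(r,y)-m(b,y)}{r-s(b)}
=\frac{L(r,y)-L(s(b),y)}{r-s(b)}-\frac{m(b,y)-L(s(b),y)}{r-s(b)},
\]
where $(b,y)$ ranges over the pairs with $s(b)<r$. On the right, the first fraction is nondecreasing in $r$ by convexity, and it is at most $1$. The second is nonnegative and nonincreasing in $r$. The set of pairs grows with $r$. Hence $q$ is nondecreasing and takes values in $[-1,1]$.

If $s(b)<r$, then \eqref{eq:slope} holds by the definition of $q$. If $s(b)=r$, it is the inequality for a point mass. Now let $s(b)>r$. If $q(r)=-1$, the Lipschitz property gives
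\[
L(r,y)-(s(b)-r)\le L(s(b),y)\le m(b,y).
\]
Otherwise some $(b',y')$ with $s(b')<r$ satisfies \eqref{eq:slope} with equality. Choose $\gamma\in(0,1)$ with $\gamma s(b)+(1-\gamma)s(b')=r$. Apply \eqref{eq:major2} to the distribution with mass $\gamma$ on $(b,y)$ and $1-\gamma$ on $(b',y')$. The terms containing $q(r)$ below cancel, so we get
\[
\gamma\big[L(r,y)+q(r)(s(b)-r)-m(b,y)\big]+(1-\gamma)\big[L(r,y')+q(r)(s(b')-r)-m(b',y')\big]\le0 .
\]
The second bracket is zero, so the first is nonpositive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:key}]
Take $h_v=h$ and $M$ from Lemma~\ref{lm:dual}, and $m$ and $q$ from Lemma~\ref{lm:slope}. Define
\[
\Psi_v(a):=k(a)+\int_{\min I}^{s(a)}q(r)\,dr .
\]
This function is continuous, and it is convex because $q$ is nondecreasing. Fix $a,b,y$, and put $r=s(a)$ and $r_u=r+u(s(b)-r)$ for $u\in[0,1]$. We have $|r_u-r|\le2u$. By $|q|\le1$, by \eqref{eq:slope} at $r_u$, and by the Lipschitz property,
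\[
q(r_u)(s(b)-r)\le q(r_u)(s(b)-r_u)+2u\le m(b,y)-L(r_u,y)+2u\le m(b,y)-L(r,y)+4u .
\]
The left-hand side of \eqref{eq:key} is therefore
\[
\eta\big(k(b)-k(a)\big)+\int_0^\eta q(r_u)(s(b)-r)\,du\le\eta\big(M(b,y)-\ell(a,y)\big)+2\eta^2 .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

We omit the argument $x$ when it is clear. The next claim is where we use that the constraints are oblivious.

\begin{claim}
\label{cl:avg}
If $c:X\to A$ is feasible for oblivious constraints, then $\E[c\mid g,p]$ is a feasible rule in $\cC_p(g)$.
\end{claim}

\begin{proof}
Given $(g,p)$, each constraint is a fixed convex function of the action. Apply Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The feasible set of \eqref{eq:program} is a compact convex subset of $A^{[t]\times\mathsf{range}(p)}$, and it is nonempty by Claim~\ref{cl:avg}. The objective is continuous, so the minimum is attained.

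Let $c'$ be as in the theorem, let $c\in\cC$ be feasible, and let $\eta\in(0,1]$. The rule $c_\eta=(1-\eta)c'+\eta c$ is feasible by convexity, so $\E[c_\eta\mid g,p]$ is a candidate in \eqref{eq:program}. By Jensen's inequality,
\[
\E\Psi_p(c')-\xi\le\E\Psi_p\big(\E[c_\eta\mid g,p]\big)\le\E\Psi_p(c_\eta).
\]
Apply \eqref{eq:key} with $v=p(x)$, $a=c'(x)$, $b=c(x)$ and the true outcome $y$, and take expectations:
\[
-\xi\le\eta\Big(\rho\,\ell_\cD(c)-\ell_\cD(c')+\E[h_p(c)(y-p)]\Big)+2\eta^2 .
\]
Since $|h_v|\le1+\rho$ and $p\in\lmc(\cC,\varepsilon)$, we have $\E[h_p(c)(y-p)]\le(1+\rho)\varepsilon$. Hence
\[
\ell_\cD(c')\le\rho\,\ell_\cD(c)+(1+\rho)\varepsilon+\xi/\eta+2\eta .
\]
Take $\eta=\sqrt\xi$, or let $\eta\to0$ if $\xi=0$. Then take the infimum over $c$.\qed

\begin{remark}
The same guarantee holds against a finite mixture of hypotheses that is feasible only on average. To see this, append the randomly chosen hypothesis to $x$. The mixture becomes a single hypothesis, whose multicalibration error is at most $\varepsilon$ by the triangle inequality. Program \eqref{eq:program} does not change.
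\end{remark}

\subsection{Proof of Theorem~\ref{thm:formula}}

Relate $M$ to $(\alpha,\beta)$ by $M(b,0)=\ell(b,0)+\alpha(b)$ and $M(b,1)=\ell(b,1)+\beta(b)$. We first determine when \eqref{eq:major} holds for all $\mu$ supported on at most two points. If $y$ is constant under $\mu$, then $\E_\mu\ell(\bar b_\mu,y)=\E_\mu\ell(b,y)$ because $\ell$ is affine in the action. These $\mu$ impose exactly $\alpha,\beta\ge0$. If $\mu$ has mass $1-\gamma$ on $(b,0)$ and $\gamma\in(0,1)$ on $(b',1)$, then
\[
\E_\mu\ell(\bar b_\mu,y)-\E_\mu\ell(b,y)=\gamma\big(s(\bar b_\mu)-s(b')\big)=\gamma(1-\gamma)\big(s(b)-s(b')\big).
\]
So \eqref{eq:major} says that $s(b)-s(b')\le\alpha(b)/\gamma+\beta(b')/(1-\gamma)$. The infimum of the right-hand side over $\gamma$ is $(\sqrt{\alpha(b)}+\sqrt{\beta(b')})^2$. Thus these $\mu$ impose exactly \eqref{eq:sqrt}.

Suppose that $\rho(\ell)\le1+\lambda$. Lemma~\ref{lm:dual} with $\rho=1+\lambda$ gives an $M$ for which $\alpha,\beta\ge0$ and \eqref{eq:sqrt} hold. It also satisfies \eqref{eq:budget} with equality, because $h(b)(y-v)$ has mean zero for $y\sim\ber(v)$.

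Conversely, take a triple as in Definition~\ref{def:rho}, and let $\alpha,\beta$ satisfy \eqref{eq:budget} and \eqref{eq:sqrt} for $v=\E y$. Lemma~\ref{lm:slope} applies to the corresponding $M$. Use \eqref{eq:slope} with $r=s(\E[b\mid i])$ and take expectations. The term $q(r)(s(b)-r)$ has mean zero given $i$, and $\E k(\E[b\mid i])=\E k(b)$. Hence
\[
\E\ell(\E[b\mid i],y)\le\E M(b,y)\le(1+\lambda)\E\ell(b,y),
\]
where the last step uses \eqref{eq:budget} and the independence of $b$ and $y$.\qed

\subsection{Proof of Theorem~\ref{thm:values}}

\emph{Part 1.} Here $s(0)-s(1)=1$, so the only nontrivial case of \eqref{eq:sqrt} is $\sqrt{\alpha(0)}+\sqrt{\beta(1)}\ge1$. For $v\in\{0,1\}$, condition \eqref{eq:budget} leaves one of $\alpha,\beta$ unrestricted, and the system is always solvable. For $v\in(0,1)$ it is best to take $\alpha(1)=\beta(0)=0$ and to make $\alpha(0)$ and $\beta(1)$ as large as \eqref{eq:budget} allows. The system is thus solvable if and only if
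\[
\sqrt\lambda\left(\sqrt{\frac{(1-\theta)v}{1-v}}+\sqrt{\frac{\theta(1-v)}{v}}\right)\ge1 .
\]
By the AM--GM inequality, the minimum over $v$ of the sum in parentheses is $2(\theta(1-\theta))^{1/4}$. So the least $\lambda$ is $1/(4\sqrt{\theta(1-\theta)})$.

\emph{Part 2.} The lower bound follows from Part 1, since $\{0,1\}\subseteq B$. For both losses, $s(b)=1-2b$. Take $\alpha(b)=(b-2v)^2/2$ and $\beta(b)=(b+1-2v)^2/2$. By the triangle inequality,
\[
\big(\sqrt{\alpha(b)}+\sqrt{\beta(b')}\big)^2\ge\tfrac12(1+b'-b)^2\ge2(b'-b)=s(b)-s(b').
\]
For $y\sim\ber(v)$ we also have
\[
(1-v)\alpha(b)+v\beta(b)=\tfrac12\big((b-v)^2+v(1-v)\big)=\tfrac12\E(b-y)^2\le\tfrac12\E|b-y| .
\]
So Theorem~\ref{thm:formula} applies with $\lambda=1/2$.

\emph{Part 3.} Expanding both sides verifies that, for all reals $u,w,z$,
\begin{equation}
\label{eq:identity}
3(u-w)^2=4(u-z)^2+4uz-12\,w(z-w)-(u+3w-2z)^2 .
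\end{equation}
Given a triple, let $v=\E y$, $u=y-v$, $z=b-v$ and $w=\E[z\mid i]$. Then $\E[uz]=0$ and $\E[w(z-w)]=0$, so $\rho(\ell)\le4/3$.

For the lower bound, let $y,b_1,b_2$ be independent uniform bits. Put $b=(b_1+b_2)/2$ and $i=b_1+b_2+(1-y)$. The three summands of $i$ are exchangeable, so $\E[b\mid i]=i/3$. We have $\E(b-y)^2=\frac18+\frac14=\frac38$. The variable $i/3-y=(b_1+b_2+1-4y)/3$ has mean zero and variance $(1+1+16)/36=\frac12$. The ratio is $4/3$.

\emph{Part 4.} Write $a[1]=a$ and $a[0]=1-a$. Given a triple, let $v=\E y$ and $\bar b=\E[b\mid i]$, and let $H=-\E\ln v[y]$ be the entropy of $y$. By Jensen's inequality,
\[
\E\ell(\bar b,y)-\E\ell(b,y)=H+\E\ln\frac{v[y]\,b[y]}{\bar b[y]}
\le H+\ln\E\left[\frac{vb}{\bar b}+\frac{(1-v)(1-b)}{1-\bar b}\right]=H .
\]
Since $b$ and $y$ are independent, $H\le\E\ell(b,y)$. Hence $\rho(\ell)\le2$.

For the lower bound, fix $\delta\in(0,1)$. Let $y\sim\ber(v)$, and independently let $b=v^2$ with probability $\delta$ and $b=v$ otherwise. Let $i=1$ if $y=1$ or $b=v^2$, and $i=2$ otherwise. Then $\Pr[i=1]\ge\delta$ and $\E[b\,\one(i=1)]\le2v^2$. Therefore
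\[
\E\ell(\bar b,y)\ge v\ln\frac{\delta}{2v^2},\qquad
\E\ell(b,y)\le(1+\delta)\,v\ln\frac1v+\ln\frac1{1-v}.
\]
As $v\to0$, the ratio of these bounds tends to $2/(1+\delta)$, and $\delta$ is arbitrary.\qed

\subsection{Proof of Theorem~\ref{thm:projection}}

Fix a feasible $c\in\cC$. The feasible rules in $\cC_p(g)$ form a closed convex subset of $L^2$, which contains $\E[c\mid g,p]$ by Claim~\ref{cl:avg}. Let $\phi$ be a bounded function of $p$, and let $c'=\Pi(\phi)$. Both $c'$ and $\phi$ are functions of $(g,p)$, so the optimality condition for the projection gives
\begin{equation}
\label{eq:vi}
\E[(c'-\phi)(c-c')]=\E\big[(c'-\phi)(\E[c\mid g,p]-c')\big]\ge0 .
\end{equation}
Put $u=y-p$, $w=c'-p$ and $z=c-p$. Assumption \eqref{eq:weak} says that $\E[uz]\le\varepsilon$.

For $\phi=p$, inequality \eqref{eq:vi} says that $\E[w(z-w)]\ge0$. Taking expectations in \eqref{eq:identity} gives \eqref{eq:sq}.

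For $\phi=2p-\frac12$, it says that $\E[(2p-1)(z-w)]\le2\E[w(z-w)]$. We have $|y-a|=y-a(2y-1)$ for $a\in[0,1]$, and $2y-1=(2p-1)+2u$. Hence
\begin{align*}
\E|y-c'|-\E|y-c|&=\E[(2y-1)(z-w)]\le2\E[(u+w)(z-w)]\\
&\le\tfrac12\E(u+z)^2=\tfrac12\E(y-c)^2+2\E[uz]\le\tfrac12\E|y-c|+2\varepsilon .
\end{align*}
The second inequality is $4\alpha\beta\le(\alpha+\beta)^2$ with $\alpha=u+w$ and $\beta=z-w$. This proves \eqref{eq:abs}.\qed

\begin{remark}
\label{rem:multi}
With more than two classes, let $y$ be a standard basis vector and let $p,c,c'$ take values in the simplex. The error of $c$ is $1-\E\langle y,c\rangle$. Assume that $\E\langle y-p,c-p\rangle\le\varepsilon$ and take $c'=\Pi(2p)$. Now \eqref{eq:vi} reads $\E\langle p,z-w\rangle\le\E\langle w,z-w\rangle$, so the excess error is
\[
\E\langle y,z-w\rangle\le\E\langle u+w,z-w\rangle\le\tfrac14\E\|u+z\|^2\le\tfrac14\E\|y-c\|^2+\varepsilon .
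\]
Since $\|y-c\|^2\le2(1-\langle y,c\rangle)$, the factor is again $3/2$.
\end{remark}

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

A \emph{template} is a distribution $Q$ of $(\sigma,i,b,y)\in S\times[t]\times B\times\{0,1\}$, with $S$ finite, in which $b$ and $y$ are independent given $\sigma$. We call $\sigma$ the \emph{type}. Our first helper lemma realizes any template in such a way that a learned predictor says essentially nothing about the group and the outcome beyond what the type says. Our second turns this into a gap.

\begin{lemma}
\label{lm:embed}
Let $Q$ be a template, $\delta>0$, $n\ge1$, $N\ge2$ and $d=\lceil8\delta^{-2}\ln N\rceil$. There are a set $X$, a map $\sigma:X\to S$ and a class $\cC$ of at most $d$ hypotheses with the following property. For every $(n,N)$-learner there are $\cD$, $g$ and $c\in\cC$ such that:
\begin{enumerate}
\item $(\sigma(x),g(x),c(x),y)$ has law exactly $Q$ under $\cD$;
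\item $\E_p\|P_p-P_p^\circ\|_1\le\delta$, where the expectation is over the learned predictor.
\end{enumerate}
Here $P_p$ is the law of $(\sigma(x),p(x),g(x),c(x),y)$ under $\cD$. The law $P_p^\circ$ has the same marginal on $(\sigma,p)$, and draws the last three coordinates from $Q(\cdot\mid\sigma)$ independently of $p$.
\end{lemma}

\begin{proof}
\emph{The instance.} For a large integer $K$, let $X=S\times B^d\times[K]\times[0,1)$. To draw $x=(\sigma,b_1,\dots,b_d,l,u)$, draw $\sigma$ from $Q$, draw $b_1,\dots,b_d$ independently from $Q(b\mid\sigma)$, and draw $l$ and $u$ uniformly and independently. Let $\cC$ consist of the functions $c_j(x)=b_j$. A \emph{block} is a set of points that agree in all coordinates except $u$. Every block has mass at most $1/K$.

For each $(\sigma,b)$ in the support of $Q$, fix a map $F_{\sigma,b}:[0,1)\to[t]\times\{0,1\}$ that sends the uniform distribution to $Q(i,y\mid\sigma,b)$. As $b$ and $y$ are independent given $\sigma$, we can choose it so that its second coordinate is $\one(u<Q(y=1\mid\sigma))$ for every $b$. Other pairs $(\sigma,b)$ have probability zero and can be treated arbitrarily.

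Choose $j\in[d]$ uniformly, and independently choose a uniform shift $\phi_W\in[0,1)$ for each block $W$. Set $c=c_j$, and define the group and the outcome of $x\in W$ by
\[
(g(x),y(x))=F_{\sigma,b_j}\big((u+\phi_W)\bmod1\big).
\]
Part 1 holds for every choice of $j$ and the shifts. The outcomes do not depend on $j$, so the learned predictor is independent of $j$. We bound the distance in Part 2 on average over $j$ and the shifts, which implies the bound for some fixed choice. Let $P_p'$ be the law that agrees with $P_p$ on $(\sigma,p,c)$ and then draws $(g,y)$ afresh from $Q(\cdot\mid\sigma,c)$.

\emph{From $P_p$ to $P_p'$.} Condition on $j$, the learner's coins, the $n$ sampled points, and the shifts of the blocks that contain them. This fixes $p$. The shifts of the other blocks remain independent and uniform. Write
\[
P_p-P_p'=\sum_W\omega_W(P_W-P_W'),
\]
where $\omega_W$ is the mass of $W$, and $P_W,P_W'$ are the two laws conditioned on $x\in W$. The sampled blocks contribute at most $2n/K$ to the $\ell_1$ norm.

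For each fixed $x$ in an unsampled block, the pair $(g(x),y(x))$ has law $Q(\cdot\mid\sigma,b_j)$ over the shift. Thus the vectors $P_W$ of the unsampled blocks are independent, have means $P_W'$, and satisfy $\|P_W\|_2\le1$. Their part of the sum has expected squared $\ell_2$ norm at most $\sum_W\omega_W^2\le1/K$. It has at most $R=2t|S||B|N$ coordinates, so by Cauchy--Schwarz,
\[
\E\|P_p-P_p'\|_1\le2n/K+\sqrt{R/K}.
\]
We choose $K$ so that this is at most $\delta/2$.

\emph{From $P_p'$ to $P_p^\circ$.} Now fix only $p$, so that $j$ is still uniform. The coordinates $b_1,\dots,b_d$ are independent given $\sigma$. Hence, with mutual information taken over $x$,
\[
\sum_{j=1}^d\mathrm I(p;b_j\mid\sigma)\le\mathrm I(p;b_1,\dots,b_d\mid\sigma)\le\ln N .
\]
Both $P_p'$ and $P_p^\circ$ generate $(g,y)$ from $(\sigma,c)$ by the same kernel, so $\mathrm{KL}(P_p'\,\|\,P_p^\circ)=\mathrm I(p;b_j\mid\sigma)$. By the inequalities of Pinsker and Jensen, the average of $\|P_p'-P_p^\circ\|_1$ over $j$ is at most $\sqrt{2\ln N/d}\le\delta/2$. The triangle inequality completes the proof.
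\end{proof}

For a template $Q$ and a task $T$, let $\val(Q,T)$ be the infimum of $\E_Qf_0(i,\tau(i,\sigma),y)$ over the maps $\tau:[t]\times S\to A$ that satisfy $\E_Qf_j(i,\tau(i,\sigma),y)\le0$ for all $j\in J$.

\begin{lemma}
\label{lm:gap}
Suppose that $\E_Qf_j(i,b,y)\le0$ for all $j\in J$, and let $\beta=\E_Qf_0(i,b,y)$. Then $T$ has a $(\beta,\beta')$-gap for every $\beta'<\val(Q,T)$.
\end{lemma}

\begin{proof}
There is $\varepsilon>0$ such that every $\tau$ whose constraint values under $Q$ are at most $2\varepsilon$ has objective value greater than $\beta'+2\varepsilon$. Otherwise, by compactness of $A^{[t]\times S}$ and continuity, some $\tau$ would be feasible with objective value at most $\beta'$.

Let $G\ge1$ bound $|f_j|$ for all $j\in\{0\}\cup J$, and apply Lemma~\ref{lm:embed} with $\delta=\varepsilon/(100G)$. Then $|\cC|=O(\ln N)$, and Part 1 of that lemma gives $\opt(T,g)\le\beta$. By Markov's inequality, $\|P_p-P_p^\circ\|_1\le\varepsilon/G$ with probability at least $0.99$. Assume this event. Given $c'=\tau'(g,p)\in\cC_p(g)$, define $\tau(i,\sigma)=\E[\tau'(i,p(x))\mid\sigma(x)=\sigma]$. Under $P_p^\circ$, the prediction is independent of $(g,y)$ given $\sigma$. By Jensen's inequality, for every $j\in\{0\}\cup J$,
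\[
\E_Qf_j(i,\tau(i,\sigma),y)\le\E_{P_p^\circ}f_j(g,\tau'(g,p),y)\le\E_\cD f_j(g,c',y)+\varepsilon .
\]
If $c'$ is $\varepsilon$-feasible, the constraint values of $\tau$ are at most $2\varepsilon$. The objective value of $\tau$ then exceeds $\beta'+2\varepsilon$, so that of $c'$ exceeds $\beta'+\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $1\le\rho'<\rho(\ell)$, some triple $(i,b,y)$ with $b$ and $y$ independent violates \eqref{eq:rho} for $\rho'$. Relabel the support of $i$ as $[t]$, and regard the triple as a template $Q$ with a single type. Let $\bar b_i=\E_Q[b\mid i]$ and $\beta=\E_Q\ell(b,y)$. Let $T$ have loss $\ell$ and the quotas
\[
\E\big[\one(g(x)=i)\,(c(x)-\bar b_i)\big]=0\qquad(i\in[t]).
\]
Each coordinate of each equation is a pair of affine oblivious constraints, and the action $b$ satisfies all of them. The only feasible $\tau$ is $\tau(i)=\bar b_i$, so $\val(Q,T)=\E_Q\ell(\bar b_i,y)>\rho'\beta$. Apply Lemma~\ref{lm:gap}.\qed

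\subsection{Proof of Theorem~\ref{thm:fair}}

In each part we give a template with $\val(Q,T)=1/2$ and apply Lemma~\ref{lm:gap}. The law of $(g,y)$ in the resulting instances is exactly that of the template. The fairness conditions are therefore fixed linear constraints.

\emph{Part 1.} Let $S=\{0,1,*\}$, and let $Q$ be uniform on the six columns below.
\[
\begin{array}{c|cc|cc|cc}
i&1&1&2&2&3&3\\ \hline
\sigma&0&*&1&*&*&*\\
b&0&1&1&0&0&1\\
y&0&0&1&1&0&1
\end{array}
\]
Given $\sigma=*$, the pair $(b,y)$ is uniform on $\{0,1\}^2$. Given either other type, it is constant. So $Q$ is a template. The action $b$ accepts half of each group and errs with probability $1/3$. Suppose that $\tau$ accepts a fraction $r$ of each group. Its error is $r$ in group 1 and $1-r$ in group 2. In group 3 the type is constant and $y$ is uniform, so its error there is $1/2$. Its total error is $1/2$.

\emph{Part 2.} Let $y$ be uniform. With probability $1-2e$, put $\sigma=b=y$ and $i=1$. Otherwise put $\sigma=*$ and draw $b$ uniformly and independently of $y$. In the latter case put $i=2$ with probability $1-e$ if $b=y$, and with probability $e$ if $b\ne y$, and put $i=1$ otherwise. This is a template, and group 2 has mass $e$.

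Given either value of $y$, the probability that $b\ne y$ equals $e$ both overall and in group 2, and hence also in group 1. So $b$ satisfies equalized odds and has error $e$. Any $\tau$ is constant on group 2, so its true and false positive rates there are equal. Under equalized odds they are then equal in the whole population. As $y$ is uniform, the error of $\tau$ is $1/2$.

\emph{Part 3.} Take a single type and independent uniform bits $b$ and $y$. Let $i=1$ if $b=y$ and $i=2$ otherwise, and let $f_0(i,a,y)=2\cdot\one(i=1)\,|a-y|$. The action $b$ has objective value $0$, and every $\tau$ has objective value $1/2$.\qed

\section{Post-Processing from Unlabeled Data}
\label{app:samples}

Let $V=\mathsf{range}(p)$ and let $\nu$ be the law of $(g(x),p(x))$. Suppose that the constraints $f_j(i,a)$ take values in $[-1,1]$. With $O(\delta^{-2}(t|V|+\log(1/\zeta)))$ unlabeled examples, the empirical law $\hat\nu$ satisfies $\|\hat\nu-\nu\|_1\le\delta$ with probability at least $1-\zeta$ (see, e.g., \citep[Claim I.1]{HLRY}). We solve the convex program
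\begin{align*}
\underset{\tau:[t]\times V\to A}{\text{minimize}}\quad&\sum_{i,v}\hat\nu(i,v)\,\Psi_v(\tau(i,v))\\
\text{s.t.}\quad&\sum_{i,v}\hat\nu(i,v)\,f_j(i,\tau(i,v))\le\delta\qquad\text{for every }j\in J .
\end{align*}
It has at most $t|V||B|$ real variables. The functions $\Psi_v$ are shared by all tasks with the same loss.

\begin{claim}
In the setting of Theorem~\ref{thm:upper}, suppose that $\|\hat\nu-\nu\|_1\le\delta$, and that $\tau$ is feasible for this program and within $\xi\le1$ of its minimum. Then $c'=\tau(g,p)$ is $2\delta$-feasible on $\cD$, and
\[
\ell_\cD(c')\le\rho\cdot\opt(T,g)+(1+\rho)(\varepsilon+2\delta)+3\sqrt\xi .
\]
\end{claim}

\begin{proof}
Let $\hat\cD$ draw $(i,v)$ from $\hat\nu$ and then draw $(x,y)$ from $\cD$ conditioned on $g(x)=i$ and $p(x)=v$. The expectation of any $[-1,1]$-valued function differs by at most $\delta$ between $\cD$ and $\hat\cD$. Hence $p\in\lmc(\cC,\varepsilon+\delta)$ on $\hat\cD$. Every hypothesis that is feasible on $\cD$ satisfies the constraints $f_j-\delta$ on $\hat\cD$, and its loss there is larger by at most $\delta$. The program above is \eqref{eq:program} for $\hat\cD$ and these constraints, so Theorem~\ref{thm:upper} gives
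\[
\ell_{\hat\cD}(c')\le\rho\,(\opt(T,g)+\delta)+(1+\rho)(\varepsilon+\delta)+3\sqrt\xi .
\]
Returning to $\cD$ adds at most $\delta$ to the loss and to each constraint.
\end{proof}

\section{A Counterexample for the Simulated Distribution}
\label{app:plugin}

The post-processing of \citep{HLRY} minimizes the loss under simulated outcomes $y\sim\ber(p(x))$. For the squared loss this is the projection $\Pi(p)$, which attains the optimal factor. For classification it does not.

\begin{claim}
For every $\delta\in(0,1/2)$ there is a classification instance with $p\in\lmc(\cC,0)$, two groups and one budget constraint, in which $\opt(T,g)=1/2+\delta$ and the unique feasible minimizer of the simulated error has true error $1$.
\end{claim}

\begin{proof}
Let $X=\{0,1\}$ and $x=y\sim\ber(1/2+\delta)$, and let each point be its own group. Let $\cC$ contain only the zero function, and let $p\equiv1/2+\delta$. Then $p\in\lmc(\cC,0)$. Impose the budget $\E[(1+x)c(x)]\le1/2-\delta$. The zero function is feasible and has error $1/2+\delta$.

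The simulated error of a rule $c'$ is $1/2+\delta-2\delta\,\E c'(x)$, so the minimizer accepts as much mass as it can. The budget gives $\E c'(x)\le1/2-\delta-\E[x\,c'(x)]$. The largest accepted mass is therefore $1/2-\delta$, and it is attained only by $c'(0)=1$ and $c'(1)=0$. This rule is always wrong.
\end{proof}

\end{document}
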